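# Convex duality in optimal investment under illiquidity beyond expected utility

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend the dual representation of the value function of optimal investment under convex trading costs and constraints from expected losses to general monotone convex preferences. Time is finite and discrete, and there are finitely many assets. We assume that the set of superhedgeable claims is closed under increasing limits, that the value function does not take the value $-\infty$, and that the preferences satisfy a Fatou-type condition and a bound on losses. Optimal strategies then exist and there is no duality gap. The market condition is necessary if solutions are to exist for all expected losses that are bounded from below. For preferences with limited losses and an initial budget constraint, duality holds in all such markets if and only if the preferences have a monotone convergence property. We give applications to recursive utility, rank-dependent utility and spectral risk measures.

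**Key words:** Optimal investment, illiquidity, convex duality, non-expected utility

## 1 Introduction

Pennanen [8] formulated optimal investment in illiquid markets for general convex disutility functionals. His dual representation [8, Theorem 4] concerns expected losses with an integrable lower bound, in markets whose costless recession strategies form a linear space. Perkkiö [11] and Pennanen and Perkkiö [9, 10] replaced the lower bound by dual feasibility together with a scaling condition of asymptotic elasticity type. These results keep both the linearity condition and the integral form of the objective.

This paper dispenses with both. Theorem 7 gives the dual representation on $L^p$, $1\le p\le\infty$, for monotone convex preferences under either of two conditions.

- Condition (A) asks for a monotone convergence property and for losses that are uniformly integrable ($p=1$) or bounded in $L^p$ ($p>1$).
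- Condition (B) allows larger losses, but asks for a Fatou property relative to some expected loss.

Linearity is replaced by closedness of the superhedgeable set under increasing limits, and dual feasibility by the requirement that the value function never equals $-\infty$. For utilities of nonnegative consumption we need neither additivity nor a growth condition, and Theorem 13 identifies the exact condition on such preferences when there is a budget constraint at time zero. We also show that the condition on losses cannot be omitted, answer a question of [8] on integrable expenditures, and point out an integrability proviso missing from [8, Theorem 4].

The closest work on existence under a mere finiteness assumption is that of Rásonyi and Stettner [13] and Dimitrov and Kühn [4]. Both treat expected utility of nonnegative terminal wealth, and [4] assumes closedness of the attainable set in a model with taxes. It is shown in [4] that, in an arbitrage-free frictionless market with $d$ risky assets, one strategy with $(2^{d+1}-1)^T$ times the initial capital dominates all nonnegative terminal wealths. Lemma 3 extends this idea to all convex market models, with a constant that equals $(d+2)^T$ in their setting. Our second tool, Lemma 4, is a Fatou lemma that requires no lower bound on the integrands.

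Dominating losses after passing to convex combinations is an idea used by Rásonyi [12]. General acceptance sets are studied by Arduca and Munari [1] in one period, and by Cheridito, Kupper and Tangpi [2] in robust hedging.

## 2 Optimal investment

We use the market model of [8]. Let $(\mathcal F_t)_{t=0}^T$, $T\ge1$, be a filtration on $(\Omega,\mathcal F,P)$ with $\mathcal F_0$ trivial, and write $E_t=E[\,\cdot\,|\mathcal F_t]$. The set $J$ of assets is finite. Trading costs are $\mathcal F_t$-measurable convex normal integrands $S_t$ on $\mathbb R^J$ with $S_t(0)=0$. Constraints are $\mathcal F_t$-measurable closed convex sets $D_t\ni0$. The set $\mathcal N_D$ consists of the adapted processes $x$ with $x_t\in D_t$ and $x_T=0$. We put $x_{-1}=0$ and $S(\Delta x)=(S_t(x_t-x_{t-1}))_{t=0}^T$.

Let $\mathcal M$ be the space of adapted real-valued processes, ordered componentwise almost surely. The set of claims that can be superhedged at no cost is
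$$\mathcal C=\{c\in\mathcal M\mid \exists x\in\mathcal N_D:\ S(\Delta x)+c\le0\}.$$
It is convex, contains $0$, and contains every process below one of its elements.

A *disutility* is a nondecreasing function $\mathcal V:\mathcal M\to[-\infty,\infty]$ with convex epigraph such that
$$\mathcal V(0)=0,\qquad \mathcal V(u)=\inf_{k\in\mathbb N}\mathcal V(u\vee(-k)).\tag{1}$$
An *expected loss* is a disutility of the form $\sum_tEv_t(u_t)$, where each $v_t$ is a nondecreasing convex $\mathcal F_t$-measurable normal integrand with $v_t(0)=0$. Its value is $+\infty$ unless all $v_t(u_t)^+$ are integrable.

Given a disutility and a claim $c\in\mathcal M$, the problem is
$$\text{minimize}\quad\mathcal V(S(\Delta x)+c)\quad\text{over}\quad x\in\mathcal N_D,\tag{ALM}$$
where the objective is $+\infty$ unless $S(\Delta x)$ is finite. By monotonicity, its optimum value is
$$\varphi(c)=\inf\{\mathcal V(u)\mid u\in c-\mathcal C\},$$
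and one infimum is attained if and only if the other is. The function $\varphi$ is convex and nondecreasing, and $\varphi\le\mathcal V$.

The *linearity condition* of [8] says that $\{x\in\mathcal N_{D^\infty}\mid S^\infty(\Delta x)\le0\}$ is a linear space, where $\infty$ indicates recession cones and functions. By [8, Theorem 2], it implies that (ALM) has a solution for every integrable $c$ and every expected loss whose integrands are nonconstant and have an integrable lower bound. We use the following condition instead.

**(M)** The almost sure limit of every nondecreasing sequence in $\mathcal C$ is finite and belongs to $\mathcal C$.

**Lemma 1** *If (ALM) has a solution for $c=0$ and every expected loss with nonconstant $v_t\ge-1$, then (M) holds. In particular, the linearity condition implies (M).*

**Proof.** Let $d^n\in\mathcal C$ increase to $d$, which may take the value $+\infty$. Define
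$$v_t(u)=\min\{1,e^{d^1_t}\}\left[\max\{e^u,e^{-d_t}\}-\max\{1,e^{-d_t}\}\right].$$
Then $v_t\ge-1$, $v_t(-d^n_t)\le1$ and $v_t(-d^n_t)\to\inf v_t$. Hence $\varphi(0)=\sum_tE\inf v_t$. An optimal $u\in-\mathcal C$ therefore satisfies $e^{u_t}\le e^{-d_t}$ for all $t$. Thus $d\le-u$, so $d$ is finite and belongs to $\mathcal C$. □

Corollary 10 gives the converse of the first statement. Condition (M) is strictly weaker than linearity. For instance, take $T=1$, two assets with constant price one, and $D_0=\mathbb R\times\mathbb R_+$. Then $\mathcal C=\{c\mid c_0+c_1\le0\}$ satisfies (M), while the costless recession strategies form a half-line.

We will use the following *Komlós lemma* [3, Lemma A1.1]. If nonnegative random variables $X^n$ have a convex hull that is bounded in probability, then some $\tilde X^n\in\operatorname{conv}\{X^m\mid m\ge n\}$ converge almost surely to a finite limit. By iteration, the same weights can be used for finitely many sequences. "Passing to convex combinations" always refers to combinations of this forward type.

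For a finitely supported probability vector $\pi$ and a family $(z^i)$, write $z^\pi=\sum_i\pi_iz^i$. The next lemma is a measurable form of the classical argument with a simplex of maximal volume.

**Lemma 2** *Let $a^1,\dots,a^m$ be $\mathcal G$-measurable random vectors in $\mathbb R^r$. There are a nonempty $\mathcal G$-measurable set $I\subseteq\{1,\dots,m\}$ with $|I|\le r+1$ and an affine map $\gamma:\mathbb R^r\to\mathbb R^m$ with $\mathcal G$-measurable coefficients such that, for every probability vector $\pi\in\mathbb R^m$,*
$$0\le\gamma_j(a^\pi)\le2\cdot1_I(j),$$
*and $\hat\pi:=(\pi+\gamma(a^\pi))/|I|$ is a probability vector with $a^{\hat\pi}=|I|^{-1}\sum_{j\in I}a^j$.*

**Proof.** Among the index sets that give an affine basis of the affine hull of the $a^i$, let $I$ be the first, in a fixed ordering, whose simplex has maximal volume. This choice compares finitely many Gram determinants, so it is $\mathcal G$-measurable.

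Let $\beta_j(a)$, $j\in I$, be the barycentric coordinates of the orthogonal projection of $a$ onto the affine hull, and put $\beta_j=0$ for $j\notin I$. Replacing the vertex $a^j$ by $a^i$ multiplies the volume by $|\beta_j(a^i)|$. Hence $|\beta_j(a^\pi)|\le1$. Set $\gamma_j=1_I(j)-\beta_j$. The assertions follow from $\sum_j\beta_j=1$ and $\sum_j\beta_j(a^\pi)a^j=a^\pi$. □

The two lemmas below hold in every market model. Put $N=(|J|+1)^T$.

**Lemma 3** *If $c\in\mathcal M$ and $k^1,\dots,k^m\in\mathcal M_+$ satisfy $c+k^i\in\mathcal C$ for all $i$, then $c+N^{-1}\max_ik^i\in\mathcal C$.*

**Proof.** We show by induction on $t$ that there are $x^1,\dots,x^m\in\mathcal N_D$ which coincide before time $t$ and satisfy
$$S(\Delta x^i)+c+(|J|+1)^{-t}k^i\le0.$$
For $t=0$ this is the assumption. Given such strategies for some $t<T$, apply Lemma 2 with $a^i=x^i_t$ and $\mathcal G=\mathcal F_t$. Let $\pi^i=\hat e_i$, where $e_i$ is the $i$th unit vector.

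The processes $x^{\pi^i}$ are adapted, because the weights are $\mathcal F_t$-measurable and the $x^j$ coincide before $t$. They belong to $\mathcal N_D$ and coincide at time $t$ as well. Since $\pi^i_i\ge1/(|J|+1)$ and all $k^j$ are nonnegative, convexity of $S$ gives the inequality for $t+1$.

For $t=T$ the strategies are identical, since $x_T^i=0$. Take the maximum over $i$. □

**Lemma 4** *Let $\mathcal W(u)=\sum_tEw_t(u_t)$ be an expected loss that is bounded from below on $c-\mathcal C$. Assume that $u^n\in c-\mathcal C$ converge almost surely to $u\in\mathcal M$ and that $\sup_n\mathcal W((u^n)^+)<\infty$. Then $\mathcal W(u)\le\liminf_n\mathcal W(u^n)$.*

**Proof.** Choose $x^n\in\mathcal N_D$ with $S(\Delta x^n)+c\le u^n$ and put $Z^n=\sum_tw_t(u^n_t)$. These variables are bounded in $L^1$, since $E|Z^n|\le2\mathcal W((u^n)^+)-\mathcal W(u^n)$. Along a subsequence, $EZ^n$ converges to $\ell:=\liminf_n\mathcal W(u^n)$.

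Apply the Komlós lemma to $(Z^n)^+$, $(Z^n)^-$ and $E_t|Z^n|$, $t=0,\dots,T$, and replace $(x^n,u^n,Z^n)$ by the resulting convex combinations. We then have
$$S(\Delta x^n)+c\le u^n,\qquad\sum_tw_t(u^n_t)\le Z^n,\qquad G_t:=\sup_nE_t|Z^n|<\infty\ \text{ a.s.}$$
Moreover, $EZ^n\to\ell$, $u^n\to u$, and $Z^n$ converges almost surely to some $Z\in L^1$. Lower semicontinuity of $w_t$ gives $\sum_tw_t(u_t)\le Z$, and Fatou's lemma shows that each $w_t(u_t)^+$ is integrable. So $\mathcal W(u)\le EZ$, and it remains to prove $EZ\le\ell$.

Let $\Lambda_t$ be the set of $\mathcal F_T$-measurable probability vectors $\pi$, each supported in some deterministic finite set, such that $x^\pi_s$ is $\mathcal F_{\max\{s,t\}}$-measurable for every $s$. It contains the unit vectors and is stable under pasting along $\mathcal F_t$-measurable sets. Define
$$H_t=\operatorname*{ess\,inf}_{\pi\in\Lambda_t}E_tZ^\pi.$$
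If $\pi\in\Lambda_0$, then $x^\pi\in\mathcal N_D$, and convexity gives $\mathcal W(S(\Delta x^\pi)+c)\le EZ^\pi$. Hence $H_0>-\infty$.

Suppose that $t<T$ and $H_t>-\infty$ almost surely. Let $\pi\in\Lambda_{t+1}$ be supported in $\{1,\dots,m\}$. Apply Lemma 2 with $a^i=(x^i_0,\dots,x^i_t)$, $\mathcal G=\mathcal F_t$ and $r=|J|(t+1)$. The vector $a^{\hat\pi}$ is $\mathcal F_t$-measurable. Since $\gamma(a^\pi)$ is $\mathcal F_{t+1}$-measurable, $x^{\hat\pi}_s$ is $\mathcal F_s$-measurable for $s>t$. Thus $\hat\pi\in\Lambda_t$. From $Z^\pi\ge|I|Z^{\hat\pi}-2\sum_{j\in I}|Z^j|$ we get
$$E_tZ^\pi\ge-(r+1)(H_t^-+2G_t).$$

The right side depends on neither $\pi$ nor $m$. By stability under pasting, $H_{t+1}$ is the decreasing limit of a sequence $E_{t+1}Z^{\pi^i}$ with $\pi^i\in\Lambda_{t+1}$. Monotone convergence therefore gives the same lower bound for $E_tH_{t+1}$. As $H_{t+1}^+$ is integrable, $E_tH_{t+1}^-<\infty$ almost surely. In particular $H_{t+1}>-\infty$, so by induction this holds for every $t<T$.

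Since $E_{t+1}Z^n\ge-H_{t+1}^-$ for all $n$, the conditional Fatou lemma yields
$$\liminf_nE_tZ^n\ge E_t\big[\liminf_nE_{t+1}Z^n\big].$$
Backward induction from $t=T$ gives $\liminf_nE_tZ^n\ge E_tZ$. For $t=0$ this is $\ell\ge EZ$. □

## 3 Duality

Fix conjugate exponents $p,q\in[1,\infty]$. Let $\mathcal M^p$ be the space of adapted processes with components in $L^p$, paired with $\mathcal M^q$ by $\langle c,y\rangle=E\sum_tc_ty_t$. For $y\in\mathcal M^q$ put
$$\varphi^*(y)=\sup_{c\in\mathcal M^p}\{\langle c,y\rangle-\varphi(c)\},\qquad\sigma_{\mathcal C}(y)=\sup_{c\in\mathcal C\cap\mathcal M^p}\langle c,y\rangle,$$
and define $\mathcal V^*$ in the same way as $\varphi^*$. For an expected loss, $\mathcal V^*(y)=\sum_tEv_t^*(y_t)$ by the interchange rule [14, Theorem 14.60].

The *level sets* of the problem are the convex sets
$$L(c,\alpha)=\{u\in c-\mathcal C\mid\mathcal V(u)\le\alpha\},\qquad c\in\mathcal M^p,\ \alpha\in\mathbb R.$$
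The *losses* of a level set $L$ are the elements of $L^+=\{u^+\mid u\in L\}$. We say that $\mathcal V$ has the *monotone convergence property* if $\mathcal V(u^n)\to\mathcal V(u)$ whenever $u^n$ increases to $u\in\mathcal M$ and $\mathcal V>-\infty$ on $u^1+\mathcal M^p$. We consider two alternative conditions.

**(A)** $\mathcal V$ has the monotone convergence property. For every level set $L$, the set $L^+$ is uniformly integrable if $p=1$, and bounded in $\mathcal M^p$ if $p>1$.

**(B)** For every level set $L=L(c,\alpha)$, the convex hull of $L^+$ is bounded in probability. Moreover, there is an expected loss $\mathcal W$, bounded from below on $c-\mathcal C$ and from above on $L^+$, such that
$$\mathcal V(u)-\mathcal W(u)\le\liminf_n[\mathcal V(u^n)-\mathcal W(u^n)]\tag{2}$$
whenever $u^n\in L$ converge almost surely to some $u\in\mathcal M$ with $\mathcal W(u)$ finite.

Both conditions are verified in concrete cases after Theorem 7.

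**Theorem 5** *Assume (M), that $\varphi>-\infty$ on $\mathcal M^p$, and either (A) or (B). Then $\varphi$ is proper and $\sigma(\mathcal M^p,\mathcal M^q)$-lower semicontinuous on $\mathcal M^p$, and the infimum in (ALM) is attained for every $c\in\mathcal M^p$.*

**Proof.** Let $c^n\in\mathcal M^p$ increase to $c\in\mathcal M^p$, let $\alpha_n$ decrease to $\alpha\in\mathbb R$, and let $u^n\in L(c^n,\alpha_n)$. We claim that $L(c,\alpha)$ is nonempty. The sets $L(c^n,\alpha_n)$ are convex and decrease with $n$, so we may pass to convex combinations of the $u^n$.

We may assume that $u^n\le\xi$ for all $n$, where $\xi\in\mathcal M$ and, under (A), $\xi\in\mathcal M^p$. Under (B) this follows from the Komlós lemma applied to $(u^n)^+$. Under (A) with $p=\infty$ it is immediate. Under (A) with $p<\infty$, the losses are relatively weakly compact. By Mazur's lemma, convex combinations of them converge in norm, and a subsequence of these is dominated in $\mathcal M^p$.

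Apply Lemma 3 to $(c^1-\xi)+(\xi-u^n)\in\mathcal C$, $n=1,\dots,m$, and let $m\to\infty$. By (M), the process $\underline u=\inf_nu^n$ is finite and
$$N^{-1}\underline u\in c'-\mathcal C,\qquad c':=c^1-(1-N^{-1})\xi.\tag{3}$$
After another application of the Komlós lemma, we may assume that $u^n\to u\in\mathcal M$ almost surely, still with $\underline u\le u^n\le\xi$. The processes $c^n-\sup_{m\ge n}u^m$ belong to $\mathcal C$ and increase to $c-u$. Thus $c-u\in\mathcal C$.

Under (A) we have $c'\in\mathcal M^p$. For any $b\in\mathcal M^p$, convexity and (3) give
$$\mathcal V(\underline u+b)\ge N\,\mathcal V\big(N^{-1}(\underline u+b)\big)\ge N\varphi(c'+N^{-1}b)>-\infty.$$
The monotone convergence property therefore applies to $\inf_{m\ge n}u^m$, and it gives $\mathcal V(u)\le\alpha$.

Under (B), take the $\mathcal W$ associated with $L(c^1,\alpha_1)$. As $u\in c^1-\mathcal C$, Lemma 4 gives $-\infty<\mathcal W(u)\le\liminf_n\mathcal W(u^n)<\infty$. Adding (2), we again get $\mathcal V(u)\le\alpha$. This proves the claim.

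Taking $c^n=c$ and $\alpha=\varphi(c)$, when this is finite, gives attainment. Taking $\alpha=\sup_n\varphi(c^n)$, when this is finite, shows that $\varphi$ is continuous along increasing sequences in $\mathcal M^p$. Consequently, if $c^n\to c$ almost surely and $\sup_n|c^n|\in\mathcal M^p$, then
$$\varphi(c)=\lim_n\varphi\big(\inf_{m\ge n}c^m\big)\le\liminf_n\varphi(c^n).$$
For $p<\infty$, the convex sets $\{\varphi\le\alpha\}$ are thus norm closed and hence weakly closed. For $p=\infty$, their intersections with closed balls are closed in $\mathcal M^1$ and hence weak* closed, so the Krein–Šmulian theorem applies. Finally, $\varphi$ is proper because $\varphi(0)\le0$. □

To compute the conjugate we need the following proviso, which is automatic under (A).

**(I)** Either the losses of every level set belong to $\mathcal M^p$, or $S_t(z)\in L^p$ for all $z\in\mathbb R^J$ and all $t$.

**Lemma 6** *If $\varphi>-\infty$ on $\mathcal M^p$ and (I) holds, then $\varphi^*=\sigma_{\mathcal C}+\mathcal V^*$.*

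**Proof.** For $d\in\mathcal C\cap\mathcal M^p$ and $u\in\mathcal M^p$ we have $\varphi(d+u)\le\mathcal V(u)$. This gives $\varphi^*\ge\sigma_{\mathcal C}+\mathcal V^*$.

Conversely, suppose that $\sigma_{\mathcal C}(y)$ and $\mathcal V^*(y)$ are finite, so that $y\ge0$. Let $c\in\mathcal M^p$ and let $\alpha>\varphi(c)$ be real. By (1), $L(c,\alpha)$ contains some $u$ that is bounded from below. Applying Fenchel's inequality to $u\wedge j$ and letting $j\to\infty$ gives $\langle u,y\rangle\le\alpha+\mathcal V^*(y)$. Hence $d=c-u\in\mathcal C$ has $d_ty_t\in L^1$ for all $t$. It suffices to prove that $\langle d,y\rangle\le\sigma_{\mathcal C}(y)$, which is clear if $u^+\in\mathcal M^p$.

Under the second alternative in (I), $R_t(k)=\sup_{|z|\le k}|S_t(z)|$ belongs to $L^p$. Indeed, $S_t$ is bounded above on a cube by its values at the vertices, and $S_t(z)\ge-S_t(-z)$. Let $x\in\mathcal N_D$ superhedge $d$ and let $\epsilon>0$. Put $k_{-1}=0$ and choose $k_0,\dots,k_T$ successively so that
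$$E\Big[\Big(y_tR_t(k_{t-1})+\sum_sy_s|d_s|\Big)1_{\{|x_t|>k_t\}}\Big]\le\epsilon.$$
Let $\tau=\inf\{t\mid|x_t|>k_t\}$ and $x'_t=x_t1_{\{t<\tau\}}$. Then $x'$ is a bounded element of $\mathcal N_D$, so $d'=-S(\Delta x')\in\mathcal C\cap\mathcal M^p$. Since
$$d'_t\ge d_t1_{\{t<\tau\}}-R_t(k_{t-1})1_{\{t=\tau\}},$$
we obtain $\sigma_{\mathcal C}(y)\ge\langle d,y\rangle-(T+1)\epsilon$. □

The Fenchel–Moreau theorem now gives the main result.

**Theorem 7** *Let $\mathcal V$ be a disutility. Assume (M), that $\varphi>-\infty$ on $\mathcal M^p$, and either (A) or (B). Then, for every $c\in\mathcal M^p$, problem (ALM) has a solution and*
$$\varphi(c)=\sup_{y\in\mathcal M^q}\{\langle c,y\rangle-\varphi^*(y)\}.$$
*If (I) holds, in particular under (A), then*
$$\varphi(c)=\sup_{y\in\mathcal M^q}\{\langle c,y\rangle-\sigma_{\mathcal C}(y)-\mathcal V^*(y)\}.\tag{4}$$

The assumption $\varphi>-\infty$ is necessary for such a representation unless $\varphi\equiv-\infty$. For $p=\infty$, it reduces by convexity to $\varphi(-1,\dots,-1)>-\infty$. In that case the existence of a countably additive dual feasible point is part of the conclusion.

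We say that $\mathcal V$ has *limited losses* if there is a $b\in\mathcal M^p$ such that $\mathcal V(u)=+\infty$ unless $u\le b$. This describes utilities of nonnegative consumption $b-u$. The bound on $L^+$ in (A) is then automatic.

**Corollary 8** *Let $\mathcal V$ have limited losses and the monotone convergence property. If (M) holds and $\varphi>-\infty$ on $\mathcal M^p$, then (ALM) has a solution and (4) holds for every $c\in\mathcal M^p$.*

**Example 9 (Recursive utility)** Let $\beta>0$ and $\theta,\eta\in(0,1]$. The Epstein–Zin utility [5] of $k\in\mathcal M_+$ is given, with values in $[0,\infty]$, by
$$U_T=k_T,\qquad U_t=\big[k_t^\theta+\beta(E_tU_{t+1}^\eta)^{\theta/\eta}\big]^{1/\theta}.$$
Put $\mathcal V(u)=-U_0(-u)$ for $u\le0$, and $\mathcal V(u)=+\infty$ otherwise. The reverse Minkowski inequality gives convexity, and monotone convergence gives (1). If $U_0(k)<\infty$, then every $E_tU_{t+1}^\eta$ is almost surely finite. Conditional dominated convergence then gives the monotone convergence property. So Corollary 8 applies in every market satisfying (M) in which $\varphi>-\infty$ on $\mathcal M^p$.

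We next specialize to expected losses. Condition (i) below is a one-sided elasticity condition in the spirit of [7, 15]. The use of two multiples of a dual variable in (ii) is due to [11].

**Corollary 10** *Let $\mathcal V$ be an expected loss with nonconstant $v_t(\cdot,\omega)$. Assume (M) and that $\varphi>-\infty$ on $\mathcal M^p$. Then (B) holds, and Theorem 7 applies, in each of the following cases.*

*(i) There are $\lambda\in(0,1)$, $\epsilon>0$ and $m\in L^1_+$ such that*
$$v_t(\lambda u)\le\lambda v_t(u)-\epsilon|v_t(u)|+m$$
*either for all $t$ and $u\le0$, or for all $t$ and $u\ge0$ with $v_t(u)<\infty$.*

*(ii) There are $y\in\operatorname{dom}\varphi^*$ and $\lambda\ge0$, $\lambda\ne1$, with $\mathcal V^*(\lambda y)<\infty$.*

*(iii) $p<\infty$ and $\lambda\operatorname{dom}\mathcal V^*\subseteq\operatorname{dom}\mathcal V^*$ for some $\lambda\ge0$, $\lambda\ne1$.*

**Proof.** Take $\mathcal W=\mathcal V$, so that (2) is trivial. It suffices to bound $\mathcal V(u^+)=\sum_tEv_t(u_t)^+$ on $L(c,\alpha)$. Indeed, such a bound extends to the convex hull of the losses, and it gives boundedness in probability because $v_t(u)\to\infty$ as $u\to\infty$. As $\mathcal V\le\alpha$ on the level set, it is also enough to bound $\sum_tEv_t(u_t)^-$. Let $u\in L(c,\alpha)$, and note that all $v_t(u_t)$ are integrable.

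(i) We have $\lambda u\in\lambda c-\mathcal C$, and $v_t(\lambda\,\cdot)\le\lambda v_t$ everywhere. Hence
$$-\infty<\varphi(\lambda c)\le\lambda\alpha-\epsilon\sum_tEv_t(u_t)^\mp+(T+1)Em,$$
with the upper sign in the first alternative and the lower sign in the second.

(ii) Here $y\ge0$ and $\mathcal V^*(y)\le\varphi^*(y)$. So $h_t=v_t^*(y_t)+v_t^*(\lambda y_t)$ is nonnegative and integrable, and $y_tu_t^+\le v_t(u_t)^++h_t$ is integrable. Since
$$(c-u1_{\{|u|\le k\}})-u1_{\{|u|>k\}}\in\mathcal C,$$
we have
$$\langle c-u1_{\{|u|\le k\}},y\rangle\le\varphi^*(y)+\mathcal V(u1_{\{|u|>k\}}).$$
Letting $k\to\infty$ gives $\langle u,y\rangle\ge\langle c,y\rangle-\varphi^*(y)$. By Fenchel's inequality at $y_t$ and $\lambda y_t$,
$$v_t(u_t)\ge\tfrac{1+\lambda}2y_tu_t+\tfrac{|1-\lambda|}2y_t|u_t|-h_t.$$
Thus $\langle|u|,y\rangle$ is bounded on the level set. It remains to note that $v_t(u_t)^-\le y_t|u_t|+h_t$.

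(iii) We use the Namioka–Klee argument. If $\varphi(c^n)\le-4^n$ for some $c^n$ in the unit ball, then $c=-\sum_n2^{-n}|c^n|\in\mathcal M^p$ satisfies $\varphi(c)\le\varphi(2^{-n}c^n)\le-2^n$ for all $n$, which is impossible. So $\varphi$ is bounded from below on the unit ball. As $\varphi(0)$ is finite, $\varphi$ has a continuous affine minorant. Hence $\emptyset\ne\operatorname{dom}\varphi^*\subseteq\operatorname{dom}\mathcal V^*$, and (ii) applies. □

The integrable lower bound of [8] is case (ii) with $y=0$. The scaling condition in (iii) is that of [9, Theorem 5]. For time-separable losses and the present pairings, Corollary 10 replaces the linearity condition of that theorem by (M). In case (i), and in case (iii), it needs no dual feasible point to be given. The results of [9] also allow nonseparable integrands and other pairings, and we do not claim to recover all of those.

The next two examples use a nonnegative nondecreasing function $g$ on $(0,1)$ with integral one. Let $Q_X$ be the quantile function of $X$ and
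$$\rho(X)=\int_0^1Q_X(s)g(s)\,ds,$$
with value $+\infty$ unless $Q_X^+g$ is integrable. The functional $\rho$ is nondecreasing, sublinear and additive on comonotone variables, and $\rho\ge E$. These facts are standard for bounded variables [6, Chapter 4] and extend by truncation. In both examples $p=1$ and (M) is assumed.

**Example 11 (Rank-dependent utility)** Let $\mathcal V(u)=\sum_t\rho(v_t(u_t))$, with value $+\infty$ if any term is $+\infty$. Assume that the $v_t$ are deterministic, satisfy (i) with a constant $m$, and have $v_t(u)/u\to\infty$ as $u\to\infty$. Assume also that $\varphi>-\infty$ on $\mathcal M^1$.

Since $\rho(v_t(u_t))=\int v_t(Q_{u_t})g\,ds$, the monotone convergence property holds. The proof of (i), with $g\,ds$ in place of $P$, bounds $\sum_t\rho(v_t(u_t)^+)\ge\sum_tEv_t(u_t^+)$ on each level set. The losses are thus uniformly integrable by the de la Vallée-Poussin criterion. So (A) holds, solutions exist and (4) is valid.

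**Example 12 (Spectral risk measures)** Let $g$ be nonconstant. Put $\mathcal V(u)=\rho(u_T)$ if $u_t\le0$ for all $t<T$, and $\mathcal V(u)=+\infty$ otherwise. Assume that there are $y\in\mathcal M^\infty$ with $\sigma_{\mathcal C}(y)<\infty$ and $\epsilon\in(0,1)$ such that
$$E[y_TX]\le(1-\epsilon)\rho(X)+\epsilon EX\qquad\forall X\in L^\infty(\mathcal F_T).\tag{5}$$
Then solutions exist and (4) holds. Condition (I) follows from $\rho\ge E$, so we only need to check (B) and $\varphi>-\infty$.

Inequality (5) implies $y_T\ge\epsilon$ and extends to integrable $X$ by truncation. Let $\mathcal W(u)=\langle u,y\rangle$ if $u_t\le0$ for all $t<T$, and $\mathcal W(u)=+\infty$ otherwise. If $u\in c-\mathcal C$ and $\mathcal W(u)<\infty$, then $c-(u\vee(-k))\in\mathcal C\cap\mathcal M^1$ for all $k$. Hence $\mathcal W(u)\ge\beta:=\langle c,y\rangle-\sigma_{\mathcal C}(y)$. On $L(c,\alpha)$, therefore, $u_T$ is integrable and
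$$\beta\le(1-\epsilon)\rho(u_T)+\epsilon Eu_T\le\rho(u_T)\le\alpha.$$
So $\varphi(c)\ge\beta$, and both $\rho(u_T)$ and $Eu_T$ are bounded on the level set.

The function $h(a)=\int_{1-a}^1g\,ds$ is concave with $h(0)=0$, $h(1)=1$ and $\kappa:=2h(1/2)-1>0$. It follows that $h(a)-a\ge\kappa\min\{a,1-a\}$, and so
$$\rho(X)-EX=\int_{\mathbb R}\big[h(P(X>z))-P(X>z)\big]dz\ge\kappa E|X-\operatorname{median}X|.$$
Thus $u_T$ is bounded in $L^1$ on the level set, which gives the bounds in (B).

Finally, on the level set and at the limits considered in (2), we have $\mathcal V(u)-\mathcal W(u)=R(u_T)+\sum_{t<T}Ey_t|u_t|$, where $R(X)=\rho(X)-E[y_TX]\ge0$. Let $X_{[k]}$ be the truncation of $X$ to $[-k,k]$. Comonotone additivity gives $R(X)\ge R(X_{[k]})$. If $X^n\to X$ almost surely and $X$ is integrable, then $\liminf_nR(X^n)\ge R(X_{[k]})$, and the right side tends to $R(X)$ as $k\to\infty$. Together with Fatou's lemma, this proves (2).

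The hypothesis on preferences in Corollary 8 is exact when there is a budget constraint at time zero.

**Theorem 13** *Let $\mathcal V$ be a disutility with limited losses such that $\mathcal V(u)=\mathcal V(0,u_1,\dots,u_T)$ for $u_0\le0$ and $\mathcal V(u)=+\infty$ for $u_0>0$. The following are equivalent.*

*(a) $\mathcal V$ has the monotone convergence property.*

*(b) Representation (4) holds on $\mathcal M^p$ in every market that satisfies (M) and has $\varphi>-\infty$ on $\mathcal M^p$.*

*(c) The function $\varphi$ is norm lower semicontinuous on $\mathcal M^p$ in every two-asset market that satisfies the linearity condition and has $\varphi>-\infty$ on $\mathcal M^p$.*

**Proof.** Corollary 8 shows that (a) implies (b), and Lemma 1 shows that (b) implies (c).

Assume (c). Let $u^n$ increase to $u\in\mathcal M$, with $\mathcal V>-\infty$ on $u^1+\mathcal M^p$. We may suppose that $\sup_n\mathcal V(u^n)<\infty$. Then $u_0\le0$ and $u^+\in\mathcal M^p$. For $t\ge1$ and $(a,z)\in[0,1]^2$ define
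$$h_t(a,z)=au_t^-+\sum_{n\ge1}\min\{nz,1\}(u^{n+1}_t-u^n_t).$$
This function is concave and continuous, vanishes at the origin, and is at most $u_t^+-u^1_t$.

Put $S_0(a,z)=z$ for $(a,z)\in[0,T]^2$ and $S_t(-a,-z)=-h_t(a,z)$ for $(a,z)\in[0,1]^2$. Let the costs be $+\infty$ elsewhere, and let $D_t=\mathbb R^2$. The domains of the costs are compact, so the linearity condition holds. Since $S(\Delta x)\ge u^1-u^+$ for every $x$, we have $\varphi>-\infty$ on $\mathcal M^p$.

Let $c^n=u^+-(T/n,0,\dots,0)$. Buy $(T,T/n)$ at time zero and sell $(1,1/n)$ at each later date. As $h_t(1,1/n)\ge u_t^+-u^n_t$, this shows that $\varphi(c^n)\le\mathcal V(u^n)$.

For the claim $u^+$, the budget constraint excludes any purchase of the second asset. The expenditure at each time $t\ge1$ is then at least $u_t^+-u_t^-=u_t$, so $\varphi(u^+)\ge\mathcal V(u)$. Since $c^n\to u^+$ in norm, (c) gives $\mathcal V(u)\le\lim_n\mathcal V(u^n)$. The reverse inequality holds by monotonicity. □

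The last two examples show that the conditions on losses and the proviso (I) cannot be omitted.

**Example 14** Let $p=1$, $T=2$ and $\Omega=\{1,2,\dots\}\times\{1,2,3\}$, with $P(k,i)=2^{-k}/3$. The coordinate $k$ is revealed at time 1 and $i$ at time 2. Write $A_i$ for the event that the second coordinate is $i$.

There is one asset, with $D_0=\{0\}$, $D_1=\mathbb R$, $S_0=S_1=0$ and $S_2(x)=sx$. The price $s$ equals $4^{-k}$, $1$ and $-1-4^{-k}$ on $A_1$, $A_2$ and $A_3$, respectively. Then $E_1s=0$ and the linearity condition holds. Each disutility below is $+\infty$ unless $u_0\le0$, $u_1\le0$ and $u_21_{A_1}\le0$. The particular claims we use vanish before time 2.

(a) Let $\mathcal V(u)=Eu_2$. This is an expected loss with nonconstant integrands, and $\varphi(c)\ge Ec_2$ on $\mathcal M^1$. For $c_2=1_{A_1}$, feasibility forces $x_1\ge4^k$. Then $u_2\ge4^k$ on $A_3$, so $\varphi(c)=+\infty$. The claims $c^n_2=1_{A_1\cap\{k\le n\}}$ converge to $c$ and have $\varphi(c^n)\le1/3$. The lower bound of [8] therefore cannot simply be deleted, even when the dual is feasible.

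(b) Let $\mathcal V(u)=E[u_21_{A_3}]$, subject to the additional constraint $Eu_2^+\le1$. The monotone convergence property holds. Feasible expenditures satisfy $Eu_2^-\le1+E|c_2|$, so $\varphi>-\infty$. For $c=0$, feasibility forces $x_1\ge0$, so $\varphi(0)=0$. For $c^n_2=-1_{A_1\cap\{k=n\}}$, $n\ge2$, the strategy $x_1=-3\cdot2^n1_{\{k=n\}}$ gives $\varphi(c^n)\le-1$. Hence uniform integrability in (A) cannot be weakened to boundedness in $\mathcal M^1$.

(c) Let $\mathcal V(u)=E[4^{-k}u_2^+]$. This satisfies the assumptions of [8, Theorem 2]. The remark after [8, Lemma 3] leaves open whether
$$\tilde\varphi(c)=\inf\{\mathcal V(u)\mid u\in\mathcal M^1,\ c-u\in\mathcal C\}$$
is then lower semicontinuous. It need not be: the claims in (a) have $\tilde\varphi(c^n)\le1$ and $\tilde\varphi(c)=+\infty$.

**Example 15** Let $p=T=1$, $S_0=0$, $D_0=\mathbb R$ and $S_1(x)=sx$, where $s$ has the standard Cauchy law. The linearity condition holds and $\mathcal C\cap\mathcal M^1=\mathcal M^1_-$. Let $v_0$ be the indicator function of $\mathbb R_-$, and let
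$$v_1(u)=a\max\{u,-1\},\qquad a=(1+1_{\{s>0\}})/(1+s^2).$$
As $x\downarrow0$, we have $Ev_1(-xs)/x\to-E[as]<0$. So $\varphi(0)<0$. Yet $y=(0,a)$ has $\sigma_{\mathcal C}(y)=\mathcal V^*(y)=0$, and (4) fails at $c=0$.

Lemma 3 and Theorem 4 of [8], as stated in the version of August 2013, thus need a proviso such as (I). The corresponding conjugate formula in [9, Theorem 1] assumes integrability of $S$.

## 4 Conclusions

With finitely many assets and dates, the dual representation of the value function does not depend on the expected utility form of the objective. Under (M) and $\varphi>-\infty$, it holds for every disutility satisfying (A) or (B). Condition (M) is necessary and sufficient for the existence of solutions for all expected losses with nonconstant integrands bounded from below. For limited losses with an initial budget constraint, the monotone convergence property is necessary and sufficient for duality in all such markets.

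When losses are not limited, (A) and (B) are sufficient conditions, and we have not characterized the preferences for which duality holds. We make no claim about attainment of the dual supremum.

## References

[1] M. Arduca and C. Munari. Fundamental theorem of asset pricing with acceptable risk in markets with frictions. arXiv:2012.08351.

[2] P. Cheridito, M. Kupper, and L. Tangpi. Duality formulas for robust pricing and hedging in discrete time. arXiv:1602.06177.

[3] F. Delbaen and W. Schachermayer. A general version of the fundamental theorem of asset pricing. *Math. Ann.*, 300:463–520, 1994.

[4] A. Dimitrov and C. Kühn. Optimal investment under capital gains taxes. arXiv:2602.15177, 2026.

[5] L. G. Epstein and S. E. Zin. Substitution, risk aversion, and the temporal behavior of consumption and asset returns: a theoretical framework. *Econometrica*, 57:937–969, 1989.

[6] H. Föllmer and A. Schied. *Stochastic Finance*. De Gruyter, Berlin, third edition, 2011.

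[7] D. Kramkov and W. Schachermayer. The asymptotic elasticity of utility functions and optimal investment in incomplete markets. *Ann. Appl. Probab.*, 9:904–950, 1999.

[8] T. Pennanen. Convex duality in optimal investment under illiquidity. Manuscript, August 16, 2013. Published in *Math. Program.*, 148, 2014. Numbering refers to the manuscript.

[9] T. Pennanen and A.-P. Perkkiö. Convex duality in optimal investment and contingent claim valuation in illiquid markets. *Finance Stoch.*, 22, 2018. Numbering refers to arXiv:1603.02867.

[10] T. Pennanen and A.-P. Perkkiö. Duality in convex stochastic optimization. arXiv:2205.02045, 2022.

[11] A.-P. Perkkiö. Stochastic programs without duality gaps for objectives without a lower bound. arXiv:1408.5270, 2014.

[12] M. Rásonyi. On utility maximization without passing by the dual problem. *Stochastics*, 90, 2018. arXiv:1702.00982.

[13] M. Rásonyi and L. Stettner. On the existence of optimal portfolios for the utility maximization problem in discrete time financial market models. In *From Stochastic Calculus to Mathematical Finance*, pages 589–608. Springer, 2006.

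[14] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, Berlin, 1998.

[15] W. Schachermayer. Optimal investment in incomplete markets when wealth may become negative. *Ann. Appl. Probab.*, 11:694–734, 2001.
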